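# The limits of distribution-free inference after adding noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Data fission and orthogonalization let an analyst select a hypothesis from a noisy copy of the data, then test it conditionally on that copy. We ask how much power such a test can have if it must be valid for $n$ i.i.d. observations from an unspecified distribution, or merely from a slight contamination of a known one. We consider root-$n$ local alternatives, and any known noise mechanism that has a density and acts on each observation separately.

The answer is governed by the information density between an observation and its copy. An exactly valid test loses the observations whose information density is well above $\log n$. A test that is valid only in probability, the type of guarantee offered by orthogonalization, loses those well above $2\log n$. For testing homogeneity of the whole sample, both thresholds are attained.

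For standard Gaussian data in dimension $p\to\infty$, with Gaussian noise of variance $\sigma^2$, we obtain the asymptotic power envelope against local mean shifts, including its critical window. At fixed $\sigma$, dropping the parametric model is free below $p=2\kappa\log n/\log(1+\sigma^{-2})$ and destroys all local power above it. Here $\kappa=1$ for exact validity and $\kappa=2$ for validity in probability. No other noise applied independently and identically to the coordinates improves these thresholds while supplying the same Fisher information for selection.

## 1 Introduction

Setting information aside in order to test a data-driven hypothesis is an idea that goes back at least to Cox (1975). Modern versions add noise to the observations instead of withholding some of them (Tian and Taylor, 2018; Rasines and Young, 2023; Leiner et al., 2025); see Neufeld et al. (2026) for a review. The analyst explores a noisy copy of the data in any way they like, and inference is conditional on the entire copy.

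Dharamshi, Zou and Witten (2026) recently widened the scope of this approach. They form $X_i^{(1)}=X_i+W_i$ and $X_i^{(2)}=X_i-W_i$, and test whether $X_i^{(2)}$ has the conditional mean given $X_i^{(1)}$ that the null predicts. For pre-specified hypotheses, their proposal includes a fully nonparametric test. For selected hypotheses, their theory requires an asymptotically linear estimator of the null parameter, and their examples are parametric. They also point out that their conditional Type I error converges to the nominal level only in probability. This raises two questions: can the post-selection test be made distribution-free, and can its guarantee be made exact?

In this paper, we determine the price of both improvements. To preview the answer, take $X_i\sim N(0,I_p)$ and $W_i\sim N(0,\sigma^2I_p)$ with $p\to\infty$. Under the alternative, the first coordinate is shifted by $h/\sqrt n$ in half of the sample and by $-h/\sqrt n$ in the other half. Write $\rho^2=1/(1+\sigma^2)$, and let $\mathcal I=\frac p2\log(1+\sigma^{-2})$ be the mutual information between $X_i$ and $X_i^{(1)}$. The best power of a distribution-free test of homogeneity that is valid given $X^{(1)}$ is

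$$
\Phi\left(h\sqrt{(1-\rho^2)\,\Phi\!\left(\frac{\kappa\log n-\mathcal I}{\rho\sqrt p}\right)}-z_{1-\alpha}\right)+o(1), \tag{1}
$$

where $\kappa=1$ for exact validity and $\kappa=2$ for validity in probability. If the null distribution is known, the inner $\Phi$ is replaced by one. Thus, at a fixed noise level, *a logarithmic number of features is enough to remove all local power*. The weaker guarantee doubles the number of features that can be tolerated. Formula (1) follows from general results that allow any reference distribution and any noise density.

Our work draws on three lines of research. The first concerns the hardness of distribution-free conditional inference (Shah and Peters, 2020; Barber, 2020). The closest result is due to Lee and Barber (2021), who show that inference on a regression function changes character when the effective support size of the covariate passes $n^2$. We borrow the sample–resample construction from this literature, along with the idea of exploiting coincidences between observations. Those results do not settle our problem, because our conditioning variable comes from a known mechanism. It can be continuous and still permit full power.

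The second is the conditional permutation test of Berrett et al. (2020). Our exact test is an instance of theirs. What we add is its optimality among all exactly valid tests in this problem.

The third is planted matching, where $\mathcal I=\log n$ is the threshold for recovering almost all of the correspondence between a high-dimensional Gaussian sample and its noisy copy (Kunisky and Niles-Weed, 2022; Wang et al., 2022; Dai et al., 2023). For $p\gg\log n$, Wee et al. (2026) show that essentially nothing can be recovered when $\mathcal I$ is below this threshold by a constant factor. We need a related statement that holds for every distribution and inside the critical window, and Lemma 1 supplies it. Thresholding the information density, and approximating its law by a Gaussian, are standard in channel coding (Polyanskiy et al., 2010).

Section 2 defines the two guarantees and the quantity that controls power. Section 3 treats exact validity, and Section 4 treats validity in probability. Section 5 works out examples, including (1), and Section 6 discusses the scope of the results. All proofs are in the supplementary materials.

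## 2 Recasting power in terms of truncated information

Suppose that $X_1,\dots,X_n$ are independent random vectors in $\mathbb R^p$. Independently for each $i$, a Euclidean-valued copy $Y_i$ is drawn from a known density $k(\cdot\mid X_i)$ with respect to a $\sigma$-finite measure $\lambda$. We write $\mathbf X$ and $\mathbf Y$ for the two samples and $(X,Y)$ for a generic pair. A test is a measurable function $\varphi(\mathbf x,\mathbf y)\in[0,1]$.

In the setting of Dharamshi et al. (2026), $Y_i=X_i^{(1)}$ and $X_i^{(2)}=2X_i-Y_i$, so every function of their two folds is a test in our sense.

Let $E_P$ denote expectation when the $X_i$ are i.i.d. from $P$, and fix $\alpha\in(0,1)$.

**Definition 1.** A test is *exactly valid* over a class $\mathcal P$ if $E_P[\varphi\mid\mathbf Y]\le\alpha$ almost surely for each $P\in\mathcal P$. A sequence of tests is *valid in probability* over $\mathcal P$ if

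$$
\sup_{P\in\mathcal P}E_P\big(E_P[\varphi\mid \mathbf Y]-\alpha\big)_+\to0 .
$$

The second condition says that the conditional Type I error is at most $\alpha+o_P(1)$ along every triangular array from $\mathcal P$. It is a one-sided version of the guarantee of Dharamshi et al. (2026).

**Remark 1.** Consider a procedure that uses $\mathbf Y$ to choose two clusters or two time segments, and then tests whether they share a distribution. If the data are i.i.d., every hypothesis that it can select is true. If the procedure is conditionally valid, its rejection indicator therefore satisfies Definition 1. Our upper bounds on power apply to it whatever the selection rule.

Fix a reference distribution $P_0$, and write $E_0$ and $\Pr_0$ for expectation and probability under it. Our impossibility results need validity only over the contamination class

$$
\mathcal P_\eta=\{(1-\eta)P_0+\eta G:\ G\text{ has a bounded density with respect to }P_0\},\qquad \eta\in(0,1].
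$$

This class consists of continuous distributions if $P_0$ is continuous, and of count-valued ones if $P_0$ is count-valued. Its members have finite second moments if $P_0$ does.

We let $\operatorname{Pow}(\varphi)$ denote the power against the local alternative

$$
X_i\sim(1+a_is)\,dP_0,\qquad E_0s(X)=0,\quad |s|\le b,\quad \sum_ia_i=0,\quad\sum_ia_i^2=1,\quad |a_i|\le \frac b{\sqrt n}. \tag{2}
$$

This covers two-sample, changepoint and trend alternatives. The constants $\alpha$, $\eta$ and $b$ are fixed. Everything else, including $p$, $P_0$, $k$ and $s$, may depend on $n$.

Let $Q$ be the law of $Y$ under $P_0$, with density $q$, and let $\Pi$ be the joint law of $(X,Y)$. Define

$$
L(x,y)=k(y\mid x)/q(y),
$$

with $L=\infty$ where $q(y)\notin(0,\infty)$. Then $d\Pi=L\,d(P_0\otimes Q)$. The quantity $\log L(X,Y)$ is the *information density*, and its mean is the mutual information. For a threshold $t>0$, define

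$$
\mu_t(y)=E_0[s(X)\mid Y=y,\ L\le t],\qquad e_t(x,y)=\{s(x)-\mu_t(y)\}\,1\{L(x,y)\le t\},
$$

taking $\mu_t=0$ where it is undefined. The *truncated leftover information* is

$$
J(t)=E_0e_t^2=\min_\mu E_0\big[\{s(X)-\mu(Y)\}^2\,1\{L\le t\}\big]. \tag{3}
$$

It is nondecreasing in $t$ and at most $b^2\Pr_0(L\le t)$. Its untruncated value $J(\infty)=E_0\operatorname{Var}_0(s(X)\mid Y)$ is the leftover Fisher information of Fithian et al. (2014). One can view $J(t)$ as the information that would be left if the analyst were also shown every raw observation with $L(X_i,Y_i)>t$.

Finally, write $z=z_{1-\alpha}=\Phi^{-1}(1-\alpha)$ and

$$
\beta(J)=\Phi(\sqrt J-z),\qquad B_t=\sum_{i=1}^na_ie_t(X_i,Y_i).
$$

**Remark 2.** If the null consists of $P_0$ alone, the best conditionally valid power is $\beta(J(\infty))+o(1)$, and it is attained using $B_\infty$; see Supplement A.1. For linear $s$, $B_\infty$ is an orthogonalization statistic with weights $a_i$, because $X_i^{(2)}-E_0[X_i^{(2)}\mid Y_i]=2(X_i-E_0[X_i\mid Y_i])$. This is the parametric benchmark for what follows.

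## 3 Tests that are exactly valid

### 3.1 An upper bound on power

**Theorem 1 (Limit of exactly valid tests).** *Suppose that $t/n\to\infty$. Under (2), every sequence of tests that is exactly valid over $\mathcal P_\eta$ satisfies*

$$
\operatorname{Pow}(\varphi)\le\beta(J(t))+o(1).
$$

*The same holds if exact validity is required only for those $P$ with $|dP/dP_0-1|\le 9b^2/\sqrt n$.*

To see why $n$ is the relevant scale, consider the sets $A_i=\{x:L(x,y_i)>t\}$. Each has $P_0$-probability at most $1/t$, so for $t\gg n$ the $i$th observation rarely falls in any $A_j$ with $j\ne i$. A single distribution can then imitate the $i$th alternative on $A_i$, simultaneously for every $i$. This distribution depends on $\mathbf y$, but an exactly valid test must guard against it all the same.

### 3.2 Attaining the bound

The following algorithm is the conditional permutation test of Berrett et al. (2020). The law of $X_i$ given $Y_i$ is unknown here, but the unknown factor cancels from the permutation weights.

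**Algorithm 1 (Permutation given the noisy copy).**

Input: data $(\mathbf x,\mathbf y)$, a set $S=S(\mathbf y)\subset\{1,\dots,n\}$, and a statistic $T$.

1. Give each permutation $\pi$ of $S$ a probability proportional to $\prod_{i\in S}k(y_i\mid x_{\pi(i)})$.
2. Reject if $T(\mathbf x,\mathbf y)$ exceeds the $(1-\alpha)$-quantile of $T(\mathbf x_\pi,\mathbf y)$. Randomize at that quantile so that the rejection probability under the permutation law is $\alpha$.

The algorithm conditions on $\mathcal G_n$, the $\sigma$-field generated by $\mathbf Y$ and the multiset $\{X_1,\dots,X_n\}$. The next result shows that this extra conditioning reveals almost nothing about the truncated residual.

**Lemma 1.** *For all $n$, $P_0$, $k$ and $t$,*

$$
E_0\big|E_0[e_t(X_1,Y_1)\mid\mathcal G_n]\big|\le10\,b\,(t/n)^{1/4}.
$$

**Theorem 2 (Optimality of Algorithm 1).** *Given $\mathbf Y$, Algorithm 1 rejects with probability $\alpha$, almost surely on the event that the observations indexed by $S(\mathbf Y)$ share a distribution. If $S=\{1,\dots,n\}$ and $T=\prod_i\{1+a_is(x_i)\}$, then under (2), for every sequence $t$ with $t/n\to0$,*

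$$
\operatorname{Pow}(\varphi)\ge\beta(J(t))-o(1).
$$

Theorems 1 and 2 match whenever $\log L$ has vanishing probability of lying within any fixed distance of $\log n$.

### 3.3 Beyond local alternatives

Far enough above the threshold, exactly valid tests cannot detect even very large signals.

**Proposition 1.** *If $\varphi$ is exactly valid over $\mathcal P_1$, then for $P_0^n$-almost every $\mathbf x$,*

$$
E[\varphi\mid\mathbf X=\mathbf x]\le\alpha+\sum_{i<j}\int\sqrt{k(y\mid x_i)\,k(y\mid x_j)}\,\lambda(dy).
$$

*In particular, let $P_0=N(0,I_p)$ and let the noise be additive $N(0,\sigma^2I_p)$. Then the power against independent $X_i\sim N(\theta_i,I_p)$ is at most*

$$
\alpha+\binom n2\Big(1+\frac1{2\sigma^2}\Big)^{-p/2},
$$

*whatever the means $\theta_1,\dots,\theta_n$.*

For example, with $n=4000$, $p=100$ and $\sigma=1$, power never exceeds $\alpha+0.013$, however far apart the groups are.

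## 4 Extension to validity in probability

The null distribution behind Theorem 1 is tailored to one realization of $\mathbf Y$. A test that is valid only in probability may fail on rare realizations, so it can escape that argument. It meets a second barrier at $n^2$.

**Theorem 3 (Limit of tests that are valid in probability).** *Suppose that $t/n^2\to\infty$. Under (2), every sequence of tests that is valid in probability over $\mathcal P_\eta$ satisfies*

$$
\operatorname{Pow}(\varphi)\le\beta(J(t))+o(1).
$$

The proof contaminates $P_0$ with $N$ narrow spikes at random locations, where $n^2\ll N\ll t$. Since $N\gg n^2$, the sample is unlikely to visit any spike twice, and the contamination is invisible. Since $N\ll t$, the copy $Y_i$ usually identifies the spike from which it came whenever $L(X_i,Y_i)>t$.

Below $n^2$, the data can certify that orthogonalizing under $P_0$ is adequate. Let

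$$
\mathcal W=\{e_t^+/(2b),\ e_t^-/(2b),\ e_t^2/(4b^2)\},
$$

where $e_t^\pm$ are the positive and negative parts of $e_t$. Each $w\in\mathcal W$ takes values in $[0,1]$ and vanishes where $L>t$; we set $wL=0$ there. Define $r_P^w(y)=\int (wL)(x,y)\,P(dx)$ and $r_0^w=r_{P_0}^w$. The statistic in Step 1 below is unbiased for $\int(r_P^w-r_0^w)^2dQ$.

**Algorithm 2 (Certified orthogonalization).**

Input: data $(\mathbf x,\mathbf y)$, the reference $P_0$, the score $s$, the weights $a_i$, and a threshold $t$.

1. For each $w\in\mathcal W$, compute
$$
U_w=\frac1{n(n-1)}\sum_{i\ne j}w(x_i,y_i)\,(wL)(x_j,y_i)-\frac2n\sum_iw(x_i,y_i)\,r_0^w(y_i)+\int(r_0^w)^2dQ .
$$
2. Set $\tau=(1/n+t/n^2)^{1/4}$. Reject if $\max_wU_w\le\tau$ and $B_t>z\sqrt{J(t)}$.

**Theorem 4 (Optimality of Algorithm 2).** *Suppose that $t/n^2\to0$. There is a sequence of tests that is valid in probability over all distributions on $\mathbb R^p$ and that satisfies, under (2),*

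$$
\operatorname{Pow}(\varphi)\ge\beta(J(t))-o(1).
$$

*If $J(t)$ is bounded away from zero, Algorithm 2 is such a sequence.*

**Remark 3.** A test whose unconditional size tends to zero uniformly is automatically valid in probability. Proposition 1 therefore has no analogue here, and it is at the local scale that this guarantee constrains power.

## 5 Case studies

Throughout this section, $\kappa=1$ refers to exact validity and $\kappa=2$ to validity in probability. We call $\beta_n$ the *power envelope* if two conditions hold: every sequence of tests valid over $\mathcal P_\eta$ has power at most $\beta_n+o(1)$, and some sequence valid over all distributions has power at least $\beta_n-o(1)$.

### 5.1 A reference distribution with independent coordinates

**Corollary 1.** *Let $P_0$ and $k$ be $p$-fold products of a fixed univariate distribution and a fixed univariate mechanism, with $p\to\infty$. Suppose that the information density of one coordinate has mean $\mathcal I_1$ and variance $V\in(0,\infty)$. If $s$ in (2) depends only on the first coordinate, the power envelope is*

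$$
\beta\left(J(\infty)\,\Phi\!\left(\frac{\kappa\log n-p\,\mathcal I_1}{\sqrt{pV}}\right)\right).
$$

**Example 1.** Dharamshi et al. (2026) add noise that is uniform on $\{-c,\dots,c\}$ to zero-inflated Poisson data. If $f$ is the mass function of one coordinate, its information density is $-\log\sum_{|u-y|\le c}f(u)$. This is nonconstant and lies between $0$ and $-\log f(x)$. Hence $0<V<\infty$, and Corollary 1 applies.

### 5.2 Gaussian data

Now let $P_0=N(0,I_p)$. With $a_i$ as in (2) and $h>0$ fixed, consider the alternative

$$
X_i\sim N\big((ha_i,0,\dots,0)^\top,\ I_p\big). \tag{4}
$$

**Corollary 2.** *Suppose that $p\to\infty$ and that the noise is additive $N(0,\sigma^2I_p)$, for any sequence $\sigma>0$. Then the power envelope against (4) is given by (1).*

For fixed $\sigma$, the transition occurs at $p=2\kappa\log n/\log(1+\sigma^{-2})$, in a window of width of order $\sqrt{\log n}$. When $p\gg\log n$, nontrivial local power requires $\sigma^2\ge(1-o(1))\,p/(2\kappa\log n)$.

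For a sense of scale, the single-cell analysis of Dharamshi et al. (2026) has $n=3994$ and $p=50$, with a noise variance about half that of the least variable gene. In a Gaussian analogue with $\sigma^2=1/2$, the two critical dimensions are about $15$ and $30$. This comparison is only illustrative, but it suggests that a model assumption is essential in problems of that size.

### 5.3 The choice of noise

One might hope that a different noise distribution would postpone the transition. To compare mechanisms fairly, let $r^2$ be the variance under $P_0$ of the conditional mean of a coordinate given its noisy copy. This is the Fisher information about that coordinate's mean that is available for selection. For Gaussian noise, $r^2=\rho^2$.

**Corollary 3.** *Let $P_0=N(0,I_p)$ with $p/\log n\to\gamma\in(0,\infty]$. Let $k$ be any mechanism, possibly depending on $n$, that acts independently and identically on the coordinates. If*

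$$
\liminf r^2>1-\exp(-2\kappa/\gamma),
$$

*then the power envelope against (4) is $\alpha$. Conversely, Gaussian noise with $\limsup r^2<1-\exp(-2\kappa/\gamma)$ has power envelope $\beta(h^2(1-r^2))$.*

## 6 Discussion

We have identified how far inference given a noisy copy can be freed from a model. If the information density is typically well below $\log n$, a test of homogeneity can be both distribution-free and exact at no cost in local power. Between $\log n$ and $2\log n$, it can be distribution-free and retain local power only by giving up exactness. Well above $2\log n$, even robustness to an arbitrarily small fixed contamination removes all local power.

These results do not contradict the theorems of Dharamshi et al. (2026), which restrict the null model. They also leave several ways forward. One can assume structure that excludes our least favourable distributions, such as independence between coordinates. One can condition on less than the whole noisy sample, for instance on a noisy score (Perry et al., 2026). Or one can draw the noise scale once per observation, which falls outside Corollary 3 and can imitate sample splitting.

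Three questions remain. First, our algorithms serve to establish sharpness, and we make no claim about the cost of sampling the permutations in Algorithm 1. Second, Algorithm 2 is valid under every distribution, but its power guarantee is at the chosen $P_0$; we do not know how widely one test can adapt between the two thresholds. Third, we do not claim that Proposition 1 identifies the sharp dimension at which fixed alternatives become undetectable.

## References

Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics* 14.

Berrett, T. B., Wang, Y., Barber, R. F. and Samworth, R. J. (2020). The conditional permutation test for independence while controlling for confounders. *Journal of the Royal Statistical Society, Series B* 82.

Cox, D. R. (1975). A note on data-splitting for the evaluation of significance levels. *Biometrika* 62.

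Dai, O. E., Cullina, D. and Kiyavash, N. (2023). Gaussian database alignment and Gaussian planted matching. Preprint.

Dharamshi, A., Zou, R. and Witten, D. (2026). Testing hypotheses via orthogonalization. arXiv:2606.29732.

Fithian, W., Sun, D. and Taylor, J. (2014). Optimal inference after model selection. arXiv:1410.2597.

Hoeffding, W. (1951). A combinatorial central limit theorem. *Annals of Mathematical Statistics* 22.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Annals of Mathematical Statistics* 23.

Kunisky, D. and Niles-Weed, J. (2022). Strong recovery of geometric planted matchings. *ACM–SIAM Symposium on Discrete Algorithms*.

Lee, Y. and Barber, R. F. (2021). Distribution-free inference for regression: discrete, continuous, and in between. arXiv:2105.14075.

Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025). Data fission: splitting a single data point. *Journal of the American Statistical Association* 120.

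Neufeld, A., Perry, R. and Witten, D. (2026). Inference conditional on selection: a review. arXiv:2604.09779.

Perry, R., Panigrahi, S. and Witten, D. (2026). Post-selection inference for penalized M-estimators via score thinning. arXiv:2601.13514.

Polyanskiy, Y., Poor, H. V. and Verdú, S. (2010). Channel coding rate in the finite blocklength regime. *IEEE Transactions on Information Theory* 56.

Radhakrishnan, J. (1997). An entropy proof of Bregman's theorem. *Journal of Combinatorial Theory, Series A* 77.

Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. *Biometrika* 110.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics* 48.

Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. *Annals of Statistics* 46.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics* 36.

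Wang, H., Wu, Y., Xu, J. and Yolou, I. (2022). Random graph matching in geometric models: the case of complete graphs. *Conference on Learning Theory*.

Wee, T. L. H., Yang, K. Y., Fan, Z. and Mao, C. (2026). Geometric planted matchings in high dimensions: the power of multiple views. arXiv:2607.09026.

# Supplementary Materials

## A Proofs of technical results

We drop the threshold from $e_t$, $\mu_t$, $B_t$ and $J(t)$, and write $e_i=e(X_i,Y_i)$. Constants $C$ depend only on $b$ and $\eta$. In asymptotic arguments, $n$ is taken large. Markov's inequality gives

$$
(P_0\otimes Q)(L>t)\le1/t. \tag{5}
$$

### A.1 A reduction to two simple hypotheses

Define

$$
d(x,y)=\{s(x)-\mu(y)\}1\{L(x,y)>t\},\qquad m=s-e=\mu+d .
$$

Then $|m|\le b$ and $|d|,|e|\le2b$. Since $E_0[e\mid Y]=0$ and $em=e\mu$, we have

$$
E_0m=E_0[em]=0,\qquad E_0[es]=E_0s^2-E_0m^2=J .
$$

For $f\in\{s,m\}$, let $\Lambda_f=\prod_i\{1+a_if(X_i,Y_i)\}$. This is a probability density with respect to $\Pi^n$, and we denote the corresponding expectation by $E_f$. Thus $\operatorname{Pow}(\varphi)=E_s\varphi$. Because $E_0\Lambda_f^2\le\exp(b^2)$, events of vanishing probability under $P_0$ also have vanishing probability under both of these laws.

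**Lemma S1.**

(a) *If $E_m\varphi\le\alpha+o(1)$, then $\operatorname{Pow}(\varphi)\le\beta(J)+o(1)$.*

(b) *If $J$ is bounded away from zero and $E_0|\varphi-1\{B>z\sqrt J\}|\to0$, then $\operatorname{Pow}(\varphi)=\beta(J)+o(1)$.*

*Proof.* By passing to subsequences, assume that $J\to J_*$. Under either law, $B$ is a sum of independent terms of size $O(n^{-1/2})$, with total variance $J+o(1)$. Its mean is $0$ under $\Lambda_m$ and $J$ under $\Lambda_s$. Its limit laws are therefore $N(0,J_*)$ and $N(J_*,J_*)$, respectively. This proves (b).

For (a), a Taylor expansion gives

$$
\log\frac{\Lambda_s}{\Lambda_m}=B-\frac12\sum_ia_i^2(s^2-m^2)(X_i,Y_i)+O(n^{-1/2})=B-\frac J2+o_P(1).
$$

For every $c>0$,

$$
E_s\varphi\le cE_m\varphi+E_s(1-c\Lambda_m/\Lambda_s)_+ .
$$

Take $\log c=z\sqrt{J_*}-J_*/2$. The last term converges to $\beta(J_*)-c\alpha$, including when $J_*=0$. ∎

To obtain Remark 2, take $t=\infty$. Then $\Lambda_m$ is a function of $\mathbf Y$, so validity in probability at $P_0$ and the Cauchy–Schwarz inequality give $E_m\varphi\le\alpha+o(1)$. Part (a) gives the upper bound. If $J$ is bounded away from zero, the conditional law of $B/\sqrt J$ given $\mathbf Y$ is asymptotically standard normal, so by (b) the test based on its conditional quantile attains the bound. If $J\to0$, the constant test does.

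### A.2 Proof of Theorem 1

We first arrange for validity to hold simultaneously over a family of nulls. Let $\delta=4b^2/\sqrt n$, and let $\mathcal U$ be the set of measurable $u:\mathbb R^p\to[-\delta,\delta]$. For $u\in\mathcal U$, the distribution $P_u\propto(1+u)P_0$ satisfies

$$
|dP_u/dP_0-1|\le2\delta/(1-\delta)\le9b^2/\sqrt n,
$$

and so it belongs to $\mathcal P_\eta$.

Let $\nu_y=L(\cdot,y)P_0$, and let $\nu_y^u$ be the probability measure proportional to $(1+u)\nu_y$. Under $P_u$, the law of $\mathbf Y$ is equivalent to $Q^n$, and the law of $\mathbf X$ given $\mathbf Y=\mathbf y$ is $\bigotimes_i\nu_{y_i}^u$. Exact validity gives

$$
\int\varphi(\mathbf x,\mathbf y)\prod_i\nu_{y_i}^u(dx_i)\le\alpha \tag{6}
$$

for $Q^n$-almost every $\mathbf y$. Apply this to a countable $L^1(P_0)$-dense subset of $\mathcal U$. Since $\nu_y\ll P_0$, the left side of (6) is continuous in $u$. Hence, outside a single null set of $\mathbf y$, (6) holds for *all* $u\in\mathcal U$, and we may choose $u$ depending on $\mathbf y$.

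Under $\Lambda_m$, the $Y_i$ are independent, with densities at most $2$ with respect to $Q$. Given $\mathbf Y=\mathbf y$, the $X_i$ are independent with laws $\nu_{y_i}^{v_i}$, where

$$
v_i(x)=\frac{a_id(x,y_i)}{1+a_i\mu(y_i)} .
$$

Each $v_i$ belongs to $\mathcal U$ and vanishes outside $A_i=\{x:L(x,y_i)>t\}$.

Define $u(x)=v_i(x)$ if $x$ belongs to $A_i$ and to no other $A_j$, and $u(x)=0$ otherwise. Then $u\in\mathcal U$, and $u=v_i$ outside $\bigcup_{j\ne i}A_j$. Since $1+u$ and $1+v_i$ lie in $[1/2,3/2]$,

$$
\operatorname{KL}(\nu_{y_i}^{v_i}\,\|\,\nu_{y_i}^u)\le\chi^2(\nu_{y_i}^{v_i}\,\|\,\nu_{y_i}^u)\le C\int(u-v_i)^2d\nu_{y_i}\le\frac Cn\sum_{j\ne i}\nu_{y_i}(A_j).
$$

Pinsker's inequality and (6) now yield

$$
E_m[\varphi\mid\mathbf Y=\mathbf y]\le\alpha+C\Big\{\frac1n\sum_{i\ne j}\nu_{y_i}(A_j)\Big\}^{1/2}.
$$

Because $\int\nu_y\,Q(dy)=P_0$, (5) implies that $E_m\nu_{Y_i}(A_j)\le4/t$ for $i\ne j$. By Jensen's inequality, $E_m\varphi\le\alpha+C\sqrt{n/t}$. Lemma S1(a) completes the proof. ∎

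### A.3 Proof of Lemma 1

We begin with a version that involves no truncation. Revealing a random permutation one value at a time is the device used in Radhakrishnan's (1997) proof of Bregman's theorem.

**Lemma S2.** *Let $(X_i,Y_i)$ be i.i.d. with density $\ell$ with respect to the product of their marginals. Suppose that $|f|\le1$ and $E[f(X,Y)\mid Y]=0$. With $\varepsilon=E\sqrt{\ell(X,Y)/n}$,*

$$
E\big|E[f(X_1,Y_1)\mid\mathcal G_n]\big|\le5\sqrt\varepsilon .
$$

*Proof.* We may assume that $\varepsilon\le1$, so that $\mathcal I=E\log\ell$ is finite.

For each $r\le n$, shuffle the first $r$ observations by an independent uniform permutation $\pi$, setting $\tilde X_{\pi(i)}=X_i$. Write $O_r=(\tilde X_1,\dots,\tilde X_r,Y_1,\dots,Y_r)$, and let $h_r=H(\pi(1)\mid O_r)$ be the conditional entropy.

Consider $r=n$, and let $Z$ be the density of $O_n$ with respect to the product of its $2n$ marginals. The posterior probability of $\pi$ is $\prod_i\ell(\tilde X_{\pi(i)},Y_i)/(n!\,Z)$. Once $\pi(1),\dots,\pi(i-1)$ are revealed, the unmatched observations form an independent copy of the problem of size $n-i+1$. The chain rule therefore gives

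$$
\sum_{r=1}^nh_r=H(\pi\mid O_n)=\log n!-n\mathcal I+E\log Z\ge\log n!-n\mathcal I, \tag{7}
$$

where the inequality holds because $E\log Z$ is a Kullback–Leibler divergence.

In the problem of size $r$, let $\omega_j=\ell(\tilde X_j,Y_1)/\sum_{l\le r}\ell(\tilde X_l,Y_1)$. This is the posterior of $\pi(1)$ when $Y_2,\dots,Y_r$ are ignored. Let $D_r=E\operatorname{KL}(\Pr(\pi(1)\in\cdot\mid O_r)\,\|\,\omega)$. Then

$$
\begin{aligned}
h_r+D_r=-E\log\omega_{\pi(1)}&=-\mathcal I+E\log\sum_{j\le r}\ell(X_j,Y_1)\\
&\le-\mathcal I+E\log\{\ell(X_1,Y_1)+r-1\}\\
&\le-\mathcal I+\log r+\varepsilon\sqrt{n/r}.
\end{aligned}
$$

The first inequality is Jensen's inequality given $(X_1,Y_1)$, and the second uses $\log(1+x)\le\sqrt x$. Summing over $r$ and using (7) gives $\sum_rD_r\le2n\varepsilon$. Hence some $r\in[n/2,n]$ has $D_r\le4\varepsilon$. For this $r$, Pinsker's inequality gives

$$
E\Big|E[f(X_1,Y_1)\mid O_r]-\sum_j\omega_jf(\tilde X_j,Y_1)\Big|\le\sqrt{8\varepsilon}. \tag{8}
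$$

The vector $(\tilde X_1,\dots,\tilde X_r,Y_1)$ has density $r^{-1}\sum_j\ell(\tilde X_j,Y_1)$ with respect to the product of its marginals. Writing $E_\otimes$ for expectation under that product,

$$
E\Big|\sum_j\omega_jf(\tilde X_j,Y_1)\Big|=E_\otimes\Big|\frac1r\sum_j(\ell f)(\tilde X_j,Y_1)\Big| .
$$

Given $Y_1$, the summands on the right are independent and centred. For such variables, $E|\sum_jV_j|^{3/2}\le2\sum_jE|V_j|^{3/2}$ (von Bahr and Esseen, 1965). Since $E_\otimes\ell^{3/2}=\varepsilon\sqrt n$, the last display is at most $(2\varepsilon\sqrt{n/r})^{2/3}\le2\varepsilon^{2/3}$.

Together with (8), this gives $E|E[f(X_1,Y_1)\mid O_r]|\le5\sqrt\varepsilon$. Finally, $\mathcal G_n$ is contained in the $\sigma$-field generated by $O_r$ and the last $n-r$ pairs, and those pairs are independent of $(O_r,X_1)$. The result follows from Jensen's inequality. ∎

We now prove Lemma 1.

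*Proof.* Let $\theta=\Pr_0(L\le t)$. If $\theta=0$, there is nothing to prove. Otherwise, let $\Pi^-=\Pi(\cdot\mid L\le t)$, and let $g_1$ and $g_2$ be the densities of its marginals with respect to $P_0$ and $Q$. The density of $\Pi^-$ with respect to the product of its marginals is

$$
\ell(x,y)=\frac{L(x,y)\,1\{L(x,y)\le t\}}{\theta\,g_1(x)g_2(y)} .
$$

Under $\Pi^-$, both $1/g_1(X)$ and $1/g_2(Y)$ have mean at most one. The Cauchy–Schwarz inequality then gives $\int\sqrt\ell\,d\Pi^-\le\sqrt{t/\theta}$. Also, $e$ has conditional mean zero given $Y$ under $\Pi^-$.

Enlarge $\mathcal G_n$ by revealing $S=\{i:L(X_i,Y_i)\le t\}$ and all pairs outside $S$. This can only increase the quantity to be bounded. Given the revealed variables, the pairs in $S$ are i.i.d. from $\Pi^-$. If $1\notin S$, then $e_1=0$. If $1\in S$, Lemma S2 with $f=e/(2b)$ gives the bound $10b\{t/(\theta|S|)\}^{1/4}$.

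Since $E_0[1/|S|\mid1\in S]\le1/(n\theta)$, averaging over $S$ gives at most $10b\,\theta^{1/2}(t/n)^{1/4}$. ∎

### A.4 Proof of Theorem 2

Suppose that $X_i\sim P_i$. Given $\mathbf Y=\mathbf y$, the $X_i$ are independent with laws proportional to $k(y_i\mid x)P_i(dx)$. If the $P_i$ agree on $S(\mathbf y)$, then $\prod_{i\in S}P_i(dx_i)$ is permutation invariant. Given also the multiset $\{X_i:i\in S\}$ and the other observations, the arrangement within $S$ therefore has the law in Step 1. This proves validity.

Now let $S=\{1,\dots,n\}$. By the Neyman–Pearson lemma applied conditionally, the choice $T=\Lambda_s$ maximizes power among tests with $E_0[\varphi\mid\mathcal G_n]=\alpha$. Its power is thus at least $\alpha$, and at least that of Algorithm 1 with $T=B$. It suffices to analyse the latter along subsequences on which $J\to J_*>0$.

We use the two-copy argument of Hoeffding (1952). Under $P_0$, let $\mathbf X'$ be a conditionally independent copy of $\mathbf X$ given $\mathcal G_n$. Put $e_i'=e(X_i',Y_i)$ and $B'=\sum_ia_ie_i'$. The pairs $(e_i,e_i')$ are exchangeable, and $(\mathbf X',\mathbf Y)$ has the same law as $(\mathbf X,\mathbf Y)$. Observe that

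$$
\begin{aligned}
E_0\Big(\frac1n\sum_ie_ie_i'\Big)^2&\le\frac Cn+E_0\big(E_0[e_1e_n\mid\mathcal G_n]\big)^2\\
&\le\frac Cn+C\,E_0\big|E_0[e_1\mid\mathcal G_n,X_n]\big|\\
&=\frac Cn+C\,E_0\big|E_0[e_1\mid\mathcal G_{n-1}]\big|\to0,
\end{aligned}
$$

by Lemma 1. With the law of large numbers, this shows that the empirical covariance matrix of the pairs $(e_i,e_i')$ converges in probability to $J_*I_2$.

The combinatorial central limit theorem (Hoeffding, 1951) implies the following. If $c_1,\dots,c_n$ are uniformly bounded with empirical variance tending to $v>0$, and $\pi$ is a uniform permutation, then $\sum_ia_ic_{\pi(i)}$ converges in law to $N(0,v)$. By exchangeability, we may apply an independent uniform permutation to the pairs without changing their law. Conditioning on the unpermuted pairs and using the Cramér–Wold device shows that $(B,B')$ converges in law to $N(0,J_*I_2)$.

For each $x$, the first two moments of $\Pr_0(B\le x\mid\mathcal G_n)$ therefore converge to $\Phi(x/\sqrt{J_*})$ and its square. So this conditional probability converges in probability to $\Phi(x/\sqrt{J_*})$, and the critical value in Step 2 is $z\sqrt J+o_P(1)$. Lemma S1(b) completes the proof. ∎

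### A.5 Proof of Proposition 1

Take a refining sequence of finite partitions of $\mathbb R^p$ that generates the Borel sets. For cells $A_1,\dots,A_n$ of positive $P_0$-probability from one partition, the distribution $P=n^{-1}\sum_jP_0(\cdot\mid A_j)$ belongs to $\mathcal P_1$. There are countably many such $P$. Thus, for $\lambda^n$-almost every $\mathbf y$, each $q(y_i)$ is finite and every such $P$ satisfies

$$
\int\varphi(\mathbf x,\mathbf y)\prod_ik(y_i\mid x_i)P(dx_i)\le\alpha\prod_i\int k(y_i\mid x)P(dx).
$$

On the left, use $P^n\ge n^{-n}\bigotimes_iP_0(\cdot\mid A_i)$. Take $A_i$ to be the cell containing a given point $x_i$, and refine the partition. Martingale convergence and Fubini's theorem give, for $P_0^n\otimes\lambda^n$-almost every $(\mathbf x,\mathbf y)$,

$$
\varphi(\mathbf x,\mathbf y)\prod_ik(y_i\mid x_i)\le\alpha\prod_i\sum_jk(y_i\mid x_j).
$$

Where $\prod_ik(y_i\mid x_i)>0$, set $\omega_i=k(y_i\mid x_i)/\sum_jk(y_i\mid x_j)$. Then $\varphi\prod_i\omega_i\le\alpha$, and so

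$$
\varphi\le\alpha+\sum_i(1-\omega_i)\le\alpha+\frac12\sum_{i\ne j}\sqrt{\frac{k(y_i\mid x_j)}{k(y_i\mid x_i)}},
$$

using $u/(u+v)\le\frac12\sqrt{u/v}$. Integrating over $\mathbf Y$ given $\mathbf X=\mathbf x$ proves the first claim.

For Gaussian noise, the integral in the statement equals $\exp\{-\|x_i-x_j\|^2/(8\sigma^2)\}$. When $X_i-X_j\sim N(\theta_i-\theta_j,2I_p)$, its mean is at most $\{1+1/(2\sigma^2)\}^{-p/2}$. The alternative is absolutely continuous with respect to $P_0^n$, so the second claim follows. ∎

### A.6 Proof of Theorem 3

Choose integers $N$ with $n^2/N\to0$ and $N/t\to0$. There are a finite Borel partition of $\mathbb R^p$ and a function $d'(x,y)$, depending on $x$ only through its cell $A(x)$, such that

$$
\int|d-d'|\;d(\Pi+N\,P_0\otimes Q)\le1/n. \tag{9}
$$

Indeed, take conditional expectations of $d$ given $(A(x),y)$ under this finite measure, along the partitions of Supplement A.5, and apply martingale convergence.

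*The null distribution.* Draw $\xi=(\xi_1,\dots,\xi_N)$ i.i.d. from $P_0$, and set

$$
P_\xi=(1-\eta)P_0+\frac\eta N\sum_{j=1}^NP_0(\cdot\mid A(\xi_j)).
$$

Almost surely, $P_\xi\in\mathcal P_\eta$. To sample from it, draw independent $I_i\sim\operatorname{Bernoulli}(\eta)$ and $K_i$ uniform on $\{1,\dots,N\}$. Draw $X_i$ from $P_0(\cdot\mid A(\xi_{K_i}))$ if $I_i=1$, and from $P_0$ otherwise. Then draw $Y_i$ from $k(\cdot\mid X_i)$. Let $E$ denote expectation over this whole experiment.

After averaging over $\xi$, each triple $(X_i,Y_i,I_i)$ has law $\Pi\otimes\operatorname{Bernoulli}(\eta)$. Given that the $K_i$ are distinct, the triples are i.i.d. with this law. Their joint law is therefore within $n^2/N$ in total variation of the i.i.d. law, whose expectation we denote by $E^\circ$.

*Recovering the score from $(\mathbf Y,\xi)$.* Let $[\,\cdot\,]$ denote clipping to $[-2b,2b]$, and define

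$$
\tilde m_i=\mu(Y_i)+\frac{I_i\,d(X_i,Y_i)}\eta,\qquad\hat m_i=\mu(Y_i)+\frac1\eta\Big[\sum_{j=1}^Nd'(\xi_j,Y_i)\Big].
$$

If $I_i=1$, then $d'(\xi_{K_i},Y_i)=d'(X_i,Y_i)$. Given $(I_i,K_i)$, the pair $(\xi_j,Y_i)$ has law $P_0\otimes Q$ for every $j$ not used to generate $X_i$. By (5) and (9),

$$
\eta\,E|\hat m_i-\tilde m_i|\le\int|d-d'|\,d\Pi+N\int|d'|\,d(P_0\otimes Q)\le\frac1n+\frac{2bN}t\to0 .
$$

The differences $\Delta_i=\hat m_i-\tilde m_i$ are bounded, and they are i.i.d. given $\xi$. Since $\sum_ia_i=0$ and $\sum_ia_i^2=1$, it follows that $E(\sum_ia_i\Delta_i)^2\le E\Delta_1^2\to0$.

Put $\hat\Lambda=\prod_i(1+a_i\hat m_i)$ and $\tilde\Lambda=\prod_i(1+a_i\tilde m_i)$. Then

$$
E|\log\hat\Lambda-\log\tilde\Lambda|\le E\Big|\sum_ia_i\Delta_i\Big|+C\sum_ia_i^2E|\Delta_i|\to0 .
$$

For fixed $M$, the map $u\mapsto\exp(u)\wedge M$ is Lipschitz, and hence

$$
E\big|\hat\Lambda\wedge M-\tilde\Lambda\wedge M\big|\to0. \tag{10}
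$$

*Applying validity.* The variable $\hat\Lambda$ is a function of $(\mathbf Y,\xi)$, and $E[\varphi\mid\mathbf Y,\xi]=E_{P_\xi}[\varphi\mid\mathbf Y]$. Validity in probability therefore gives

$$
E[\varphi\,(\hat\Lambda\wedge M)]\le\alpha\,E[\hat\Lambda\wedge M]+o(1).
$$

By (10) and the total variation bound, the same inequality holds with $\tilde\Lambda$ and $E^\circ$ in place of $\hat\Lambda$ and $E$.

Under $E^\circ$, the $\tilde m_i$ are independent, bounded and centred, so $E^\circ\tilde\Lambda=1$ and $E^\circ\tilde\Lambda^2\le C$. Moreover, averaging over the $I_i$ gives $E^\circ[\tilde\Lambda\mid\mathbf X,\mathbf Y]=\Lambda_m$. Consequently,

$$
E_m\varphi=E^\circ[\varphi\tilde\Lambda]\le\alpha+C/M+o(1).
$$

Since $M$ is arbitrary, Lemma S1(a) applies. ∎

### A.7 Proof of Theorem 4

First suppose that $J\ge\varepsilon$ for a fixed $\varepsilon>0$, and let $\varphi$ be Algorithm 2. Fix any distribution $P$ and any $w\in\mathcal W$, and drop the superscript $w$. Since $k=Lq$ wherever $w>0$, every nonnegative function $g$ satisfies

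$$
E_P[w(X,Y)g(Y)]=\int r_P\,g\,dQ. \tag{11}
$$

Also, $r_0(y)=E_0[w\mid Y=y]\in[0,1]$.

*A lower bound for $U_w$.* Let $\psi(y)=\min\{1,4/r_P(y)\}$. Define $\tilde U_w$ by inserting the factor $\psi(Y_i)$ into the double sum of $U_w$. That sum has nonnegative terms, so $\tilde U_w\le U_w$, with equality when $P=P_0$.

The new kernel

$$
K=\psi(Y_1)\,w(X_1,Y_1)\,(wL)(X_2,Y_1)
$$

takes values in $[0,t]$. Its conditional mean given the first pair is $\psi w\,r_P\le4$. By (11), its conditional mean given the second pair is

$$
\int\psi(y)r_P(y)(wL)(X_2,y)\,Q(dy)\le4\int k(y\mid X_2)\,\lambda(dy)=4 .
$$

Hence $E_PK^2\le4t$, and two terms of the double sum that share exactly one index have covariance at most $16$. The single sum has bounded terms. Uniformly in $P$, therefore,

$$
\operatorname{Var}_P\tilde U_w\le C(1/n+t/n^2)=C\tau^4. \tag{12}
$$

Using (11) again,

$$
E_P\tilde U_w=\int\{r_P\min(r_P,4)-2r_Pr_0+r_0^2\}\,dQ\ge\int\min\{|r_P-r_0|,\,|r_P-r_0|^2\}\,dQ. \tag{13}
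$$

Indeed, the first integrand equals $(r_P-r_0)^2$ where $r_P\le4$, and it is at least $2r_P$ elsewhere.

*Validity.* Suppose first that $E_P\tilde U_w>2\tau$ for some $w$. Then (12) and Chebyshev's inequality give $E_P\varphi\le\Pr_P(\tilde U_w\le\tau)\le C\tau^2$.

Otherwise, (13) gives $\int|r_P^w-r_0^w|\,dQ\le2\tau+\sqrt{2\tau}$ for all three functions $w$. Let $g_P(y)=E_P[e\mid Y=y]$, and use superscripts $\pm$ for $w=e^\pm/(2b)$. Since $r_0^+=r_0^-$, (11) shows that, uniformly over these $P$,

$$
E_P|g_P(Y)|=2b\int|r_P^+-r_P^-|\,dQ\to0,\qquad E_Pe^2-J\to0 .
$$

Given $\mathbf Y$, $B$ is a sum of independent terms of size $O(n^{-1/2})$. Its conditional mean is $\sum_ia_ig_P(Y_i)$. Because $\sum_ia_i=0$, this has second moment at most $E_Pg_P^2\to0$. Its conditional variance is $\sum_ia_i^2\operatorname{Var}_P(e_i\mid Y_i)$, which has mean $J+o(1)$ and variance $O(1/n)$. By the Berry–Esseen theorem,

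$$
E_P\big|\Pr\nolimits_P(B>z\sqrt J\mid\mathbf Y)-\alpha\big|\to0
$$

uniformly over these $P$. Since $\varphi\le1\{B>z\sqrt J\}$, the two cases together prove validity in probability over all distributions.

*Power.* Under $P_0$, each $U_w$ has mean zero and variance at most $C\tau^4$. Thus $\max_wU_w\le\tau$ with probability tending to one, and Lemma S1(b) gives power $\beta(J)+o(1)$.

For a general sequence $J$, use Algorithm 2 when $J\ge\varepsilon$ and the constant test $\alpha$ otherwise. For each fixed $\varepsilon$, this sequence is valid in probability and has power at least $\beta(J)-\sqrt\varepsilon-o(1)$. Letting $\varepsilon$ decrease to zero sufficiently slowly with $n$ proves the theorem. ∎

### A.8 Proof of Corollary 1

Let $t=n^\kappa\exp(\pm\omega)$ with $\omega=\min(p,\log n)^{1/4}\to\infty$, and let $c_n$ be the argument of $\Phi$ in the statement. By Theorems 1–4, it suffices to show that, for both signs,

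$$
J(t)=J(\infty)\,\Phi(c_n)+o(1). \tag{14}
$$

Write $\log L=\sum_{j=1}^p\iota_j$, a sum of i.i.d. terms. Set

$$
A=\{L\le t\},\qquad A'=\Big\{\mathcal I_1+\sum_{j\ge2}\iota_j\le\kappa\log n\Big\}.
$$

Since $\omega=o(\sqrt p)$, the central limit theorem gives

$$
\Pr\nolimits_0(A\triangle A')\to0,\qquad\Pr\nolimits_0(A')=\Phi(c_n)+o(1). \tag{15}
$$

The minimum in (3) may be restricted to $|\mu|\le b$, so replacing $A$ by $A'$ changes it by at most $4b^2\Pr_0(A\triangle A')$. The event $A'$ depends only on coordinates $2,\dots,p$ of $(X,Y)$, which are independent of the first. The minimum with $A'$ is therefore $\Pr_0(A')J(\infty)$. This proves (14). ∎

### A.9 Proof of Corollary 2

We first prove (14) for bounded $s$ depending on the first coordinate, now with $c_n=(\kappa\log n-\mathcal I)/(\rho\sqrt p)$.

For a single coordinate, $X\mid Y\sim N(\rho^2Y,1-\rho^2)$. Let $R=(X-\rho^2Y)/\sqrt{1-\rho^2}$. The information density of this coordinate is

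$$
\iota=\frac{\mathcal I}p+\frac{(X-R)(X+R)}2=\frac{\mathcal I}p+\rho\,GG',
$$

where $G$ and $G'$ are independent standard Gaussians. This holds because $X$ and $R$ are standard Gaussians with correlation $\sqrt{1-\rho^2}$.

Take $t$, $\omega$, $A$ and $A'$ as in Supplement A.8, with $\mathcal I_1=\mathcal I/p$. Along subsequences on which $\rho\sqrt p/\omega\to\infty$, the central limit theorem gives (15). Along subsequences on which $\rho\sqrt p=O(\omega)$, we have $\rho\to0$ and $\mathcal I=O(\omega^2)=o(\log n)$. In that case $\Pr_0(A)$, $\Pr_0(A')$ and $\Phi(c_n)$ all tend to one, so (15) holds again. Equation (14) follows as before.

It remains to pass to the unbounded score $s_\infty(x)=hx_1$ of (4), where $x_1$ now denotes the first coordinate. Let $s_M$ be $h$ times $x_1$ clipped to $[-M,M]$, and let $\varepsilon_M=\|s_M-s_\infty\|_{L^2(P_0)}$, which tends to zero as $M\to\infty$.

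By differentiability in quadratic mean, the square roots of the densities of $X_i$ under (4) and under (2) with $s=s_M$ are within $|a_i|\{\varepsilon_M/2+o(1)\}$ in $L^2(P_0)$, uniformly in $i$. Squared Hellinger distance is subadditive over products, so the two alternatives are within $\varepsilon_M/2+o(1)$ in total variation. Furthermore, $\sqrt{J(\infty)}$ computed for $s_M$ is within $\varepsilon_M$ of $h\sqrt{1-\rho^2}$.

The upper bounds follow by letting $n\to\infty$ and then $M\to\infty$. They are attained by the tests of Theorems 2 and 4 for $s_M$, with $M$ increasing sufficiently slowly with $n$. ∎

### A.10 Proof of Corollary 3

Fix $D$ with $\limsup(1-r^2)<D<\exp(-2\kappa/\gamma)$. Choose $\varepsilon>0$ such that $\frac p2\log(1/D)\ge(\kappa+3\varepsilon)\log n$ for all large $n$.

Let $g(x,y)$ be the density of $N(E_0[X\mid Y=y],DI_p)$ with respect to $P_0$, evaluated at $x$. Then $\int g\,d(P_0\otimes Q)=1$. Under $\Pi$, $\log g$ is a sum of $p$ i.i.d. terms with total mean

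$$
\frac p2\Big\{\log\frac1D+1-\frac{1-r^2}D\Big\}\ge\frac p2\log\frac1D .
$$

Its variance is $O(p)$, since each coordinate of $X$ and of $E_0[X\mid Y]$ has fourth moment at most $3$. Chebyshev's inequality gives $\Pi(g\le n^{\kappa+2\varepsilon})\to0$.

With $t=n^{\kappa+\varepsilon}$, we also have

$$
\Pi(L\le t,\ g>n^{\kappa+2\varepsilon})\le t\,(P_0\otimes Q)(g>n^{\kappa+2\varepsilon})\le n^{-\varepsilon}.
$$

Thus $\Pr_0(L\le t)\to0$, and $J(t)\to0$ for every bounded score. Theorem 1 (for $\kappa=1$) or Theorem 3 (for $\kappa=2$), together with the approximation in Supplement A.9, bounds the power by $\alpha+o(1)$. The constant test attains this.

For the converse, the assumption implies that $\gamma<\infty$ and $\limsup\mathcal I/\log n<\kappa$. Since $\rho\sqrt p=O(\sqrt{\log n})$, the inner $\Phi$ in (1) tends to one, and Corollary 2 gives the result. ∎
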